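# Convergence of a Minimax Algorithm in Banach Spaces without a Stepsize Assumption: the Exact Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Zhou proved that their min-orthogonal algorithm for a $C^1$ functional $J$ on a Banach space produces a subsequence converging to a critical point. They assumed the Palais–Smale condition, continuity of the selection $\mathcal P$, separation of the iterates from the support space $L$, a lower bound on the values, and a stepsize assumption (H). Keeping the other hypotheses, we determine in the Hölder scale when (H) can be deleted. It can be deleted for every continuous peak selection. For general $\gamma$-Hölder selections and functionals of smoothness $r\ge1$, it can be deleted if and only if $r\ge\dim L+1$, or $\gamma r>1$, or $\gamma=1$. In all other cases the algorithm can converge to a noncritical point. We also strengthen the conclusion: the whole sequence is relatively compact and its gradients tend to zero. For subcritical superlinear $p$-Laplacian problems with $1<p\le2$, the results remove the ratio condition previously imposed on the search direction.

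## 1 Introduction

Let $J$ be a $C^1$ functional on a real Banach space $B$, with gradient $\nabla J:B\to B^*$. To compute unstable solutions of $\nabla J(u)=0$, local minimax methods fix a splitting $B=L\oplus L'$, where $L$ is usually spanned by solutions already found. For each unit vector $v\in L'$ they select a critical point $\mathcal P(v)$ of $J$ on $L+\mathbb Rv$, and then decrease $J(\mathcal P(v))$ by a line search.

After the mountain pass algorithm of Choi–McKenna [5], such a method was built and analyzed in Hilbert spaces by Li–Zhou [7, 8]. There $\mathcal P(v)$ is a local maximum point, and $\mathcal P$ is called a *peak selection*. Zhou [19] allowed arbitrary critical points, which gives an *$L$-$\perp$ selection*. Yao–Zhou [17] passed to Banach spaces by means of projected pseudo-gradients (PPGs).

The main convergence theorem in Banach spaces is [18, Theorem 3.1]. It assumes that $J$ satisfies the Palais–Smale (PS) condition, that $\mathcal P$ is continuous, that the iterates $u_k=\mathcal P(v_k)$ stay away from $L$, and that $J(u_k)$ is bounded below. It also assumes the following about the stepsizes $s_k$.

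**(H)** If $v_k\to\bar v$ and $\nabla J(\mathcal P(\bar v))\ne0$, then $\liminf s_k>0$.

The conclusion is that a subsequence of $\{u_k\}$ converges to a critical point, and that $\mathcal P$ maps cluster points of $\{v_k\}$ to critical points. For arbitrary PPGs, (H) is verified in [18] when $\mathcal P$ is locally Lipschitz.

The closest later results concern Hilbert spaces and maximizing selections. Convergence of the whole sequence to an isolated or localized critical point is proved by Grumiau–Troestler [6], Zhou [20] and Liu–Xie–Yi [10]. General descent directions are treated in [9] through a formula for the derivative of $J\circ\mathcal P$. That formula is proved for locally Lipschitz peak selections, and for $\gamma$-Hölder ones when $J\in C^{1,\beta}$ and $\gamma(1+\beta)>1$ [9, Lemma 3.2, Remark 3.3]. Chen–Liu–Xie–Yi [4] obtain global convergence and local linear rates for a related method, under $C^2$ nondegeneracy hypotheses which make the selection $C^1$.

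The present paper improves [18, Theorem 3.1] in three ways.

First, (H) becomes a consequence of the other hypotheses if $\mathcal P$ is a peak selection, if $L=\{0\}$, or if $J$ is of class $C^{\dim L,1}_{\rm loc}$ on finite-dimensional subspaces. No modulus of continuity of $\mathcal P$ and no continuity of the directions is needed. For general selections we find the exact relation between $\dim L$, the smoothness of $J$ and the Hölder exponent of $\mathcal P$ under which (H) can be deleted. For merely continuous selections the threshold is that of the Morse–Sard theorem on $L+\mathbb Rv$.

Second, the whole sequence is relatively compact and $\|\nabla J(u_k)\|\to0$. This also holds under the original hypotheses of [18].

Third, the directions need only satisfy an angle condition in a weaker norm, provided the PS condition holds in that norm on the range of $\mathcal P$. For subcritical superlinear $p$-Laplacian problems this proviso always holds.

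Section 2 proves the derivative formula for $J\circ\mathcal P$, which is the main step, and describes the algorithm. Section 3 contains the convergence result, Theorem 3.1, the counterexample, Theorem 3.2, and the resulting classification, Corollary 3.1. The $p$-Laplacian is treated in Section 4. When $L\neq\{0\}$, continuity of $\mathcal P$ and separation from $L$ remain hypotheses, as they are in [18].

## 2 The Min-$\perp$ Method and Its Reduced Functional

Throughout, $J\in C^1(B,\mathbb R)$ and $B=L\oplus L'$ with $L,L'$ closed. Let $\Pi$ be the projection onto $L'$ along $L$, let $S$ be the unit sphere of $L'$, and put $[L,v]=L+\mathbb Rv$. For $r>1$ write $r=k+\beta$ with $k$ an integer and $0<\beta\le1$, and set $\mathcal C^r=C^{k,\beta}_{\rm loc}$. Thus $\mathcal C^n=C^{n-1,1}_{\rm loc}\supset C^n$ for integers $n\ge2$. Set $\mathcal C^1=C^1$.

**Definition 2.1** ([18]). An *$L$-$\perp$ selection* is a map $\mathcal P:S\to B$ such that $\mathcal P(v)\in[L,v]$ and $\nabla J(\mathcal P(v))$ vanishes on $[L,v]$. It is a *peak selection* if each $\mathcal P(v)$ is a local maximum point of $J$ on $[L,v]$.

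Write $\mathcal P(v)=t(v)v+l(v)$ with $l(v)\in L$. Then $|t(v)|\ge\operatorname{dist}(\mathcal P(v),L)$ and
$$|t(v)-t(v')|\le\|\Pi\|\,\|\mathcal P(v)-\mathcal P(v')\|+|t(v')|\,\|v-v'\|.$$
So $t$ and $l$ inherit continuity, and local Hölder or Lipschitz continuity, from $\mathcal P$.

**Definition 2.2.** An $L$-$\perp$ selection is *regular* if it is continuous and at least one of the following holds.

- **(R1)** Each $\mathcal P(v)$ is a local maximum or a local minimum point of $J$ on $[L,v]$.
- **(R2)** $L=\{0\}$.
- **(R3)** $\mathcal P$ is locally Lipschitz.
- **(R4)** $\dim L<\infty$, and for some $r>1$ the restriction of $J$ to each finite-dimensional subspace is $\mathcal C^r$. Moreover, either $r\ge\dim L+1$, or $\mathcal P$ is locally $\gamma$-Hölder with $1/r<\gamma\le1$.

The chain rule cannot be applied to $J\circ\mathcal P$ when $\mathcal P$ is merely continuous. Three lemmas will replace it.

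Call a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ an *$n$-gauge* if $\varphi(0)=0$ and, as $\delta\to0$, both $\varphi(\delta)=O(\delta^n)$ and $\varphi(\delta)=o(\delta)$. The first lemma is a form of the density argument of Bates [3].

**Lemma 2.1.** *Let $Z\subset\mathbb R^n$ be bounded, and let $H:Z\to\mathbb R$ satisfy $|H(y)-H(y')|\le\varphi(|y-y'|)$ for an $n$-gauge $\varphi$. Then $H(Z)$ has Lebesgue measure zero.*

*Proof.* If $n=1$, cover $Z$ by $O(1/\delta)$ intervals of length $\delta$ and let $\delta\to0$.

Let $n\ge2$ and fix an integer $m\ge2$. The cubes of generation $j$ are $m^{-j}(a+[0,1)^n)$, $a\in\mathbb Z^n$. Let $V_j$ be the total volume of those which meet $Z$. Then $V_j$ is nonincreasing, and $V_0$ does not depend on $m$.

Call a cube *full* if all its $m^n$ children meet $Z$. In generation $j$ there are at most $V_0m^{jn}$ full cubes, and at most $(V_j-V_{j+1})m^{(j+1)n}$ other cubes meeting $Z$. Two points of $Z$ in a full cube can be joined, through touching children, by a chain in $Z$ with at most $m$ steps, each of length at most $2\sqrt n\,m^{-j-1}$.

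Hence, for large $j$, the oscillation of $H$ is at most $Cm\cdot m^{-(j+1)n}$ on a full cube and at most $Cm^{-jn}$ on any cube, with $C$ independent of $m$ and $j$. The outer measure of $H(Z)$ is therefore at most
$$CV_0m^{1-n}+Cm^n(V_j-V_{j+1}).$$
Let $j\to\infty$ and then $m\to\infty$. ∎

**Lemma 2.2.** *Let $I$ be a compact interval, $h\in C(I,\mathbb R)$ and $y\in C(I,\mathbb R^n)$. Suppose that for every $\varepsilon>0$ the interval $I$ is a countable union of sets $E$, each with an $n$-gauge $\varphi_E$ such that*
$$|h(x)-h(x')|\le\varepsilon|x-x'|+\varphi_E(|y(x)-y(x')|),\qquad x,x'\in E.\tag{2.1}$$
*Then $h$ is constant.*

*Proof.* Otherwise, after replacing $h$ by $-h$ if necessary, $h(a)<h(b)$ for some $a<b$. For $c\in(h(a),h(b))$ put
$$\xi(c)=\min\{x\in[a,b]:h(x)=c\}.$$
This function is bounded and increasing, hence differentiable almost everywhere. At each point $c$ of differentiability there is an integer $K\ge1$ with $|\xi(c')-\xi(c)|\le K|c'-c|$ for all $c'$. Thus one $K$ serves for all $c$ in a set $T$ of positive outer measure.

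Take $\varepsilon=1/(2K)$. For one of the sets $E$, the set $T'=T\cap\xi^{-1}(E)$ has positive outer measure. Since $h(\xi(c))=c$, inequality (2.1) gives
$$|c-c'|\le2\varphi_E\big(|y(\xi(c))-y(\xi(c'))|\big),\qquad c,c'\in T'.$$
So $H(y(\xi(c)))=c$ defines a function on $Z=y(\xi(T'))$ to which Lemma 2.1 applies. Its image $T'$ is null, a contradiction. ∎

The next lemma is the decomposition of A. P. Morse [12], carried out in the variable $y$ only. A decomposition with parameters of this kind appears in Moreira [11]. We include a proof of the form we need.

A *cell* in an open set $U\subset\mathbb R\times\mathbb R^n$ is a Lipschitz map $\psi:I'\times D\to U$ of the form $\psi(x,a)=(x,\eta(x,a))$. Here $I'$ is a compact interval, $D$ is a closed cube in $\mathbb R^m$ with $0\le m\le n$, and a fixed set of $m$ coordinates of $\eta(x,a)$ equals $a$.

Let $g\in C^1(U)$ and $\mu\ge0$. Integration along the image of a segment in $D$ shows that
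$$|g_y(\psi(x,a''))|\le C|a''-a|^{\mu}\ \ \forall a''\in D\quad\Longrightarrow\quad|g(\psi(x,a'))-g(\psi(x,a))|\le C\operatorname{Lip}(\psi)|a'-a|^{\mu+1}\ \ \forall a'\in D.\tag{2.2}$$

**Lemma 2.3.** *Let $k\ge0$, $0<\beta\le1$ and $A\subset U$. Then $A$ is a countable union of sets $A_j$, each contained in the range of a cell $\psi_j:I_j\times D_j\to U$, with the following property. For every $g\in C^{k,\beta}_{\rm loc}(U)$ vanishing on $A$ there are constants $C_j$ such that*
$$|g(\psi_j(x,a'))|\le C_j|a'-a|^{k+\beta}\quad\text{whenever }\psi_j(x,a)\in A_j,\ a'\in D_j.$$

*Proof.* We use induction on $n+k$. If $n=0$ or $k=0$, cover $U$ by countably many compact boxes and take the inclusions as cells.

Let $n,k\ge1$. Let $A^0$ be the set of points of $A$ at which $g_y=0$ for every $g\in C^{k,\beta}_{\rm loc}(U)$ vanishing on $A$. Decompose $A^0$ by the case $(n,k-1)$. For each such $g$, the components of $g_y$ belong to $C^{k-1,\beta}_{\rm loc}$ and vanish on $A^0$. So (2.2) gives the required estimate on these pieces.

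At a point of $A\setminus A^0$, some such function $g_0$ has $\partial_{y_i}g_0\ne0$. By the implicit function theorem, the zero set of $g_0$ near that point is the range of a $C^{k,\beta}_{\rm loc}$ map $\Phi:U'\to U$. Here $U'\subset\mathbb R\times\mathbb R^{n-1}$ is open, and $\Phi$ inserts the coordinate $y_i$. Decompose $\Phi^{-1}(A)$ by the case $(n-1,k)$, and apply $\Phi$ to the pieces and cells. The estimate holds for them because $g\circ\Phi\in C^{k,\beta}_{\rm loc}(U')$ vanishes on $\Phi^{-1}(A)$. Countably many such neighborhoods cover $A\setminus A^0$. ∎

For $v\in S$, $w\in L'$, $s\ge0$ with $s\|w\|<1$, and $z\in L'\setminus\{0\}$, put
$$v(s)=\frac{v+sw}{\|v+sw\|},\qquad\Lambda(z)=\frac{t(z/\|z\|)}{\|z\|}\,\nabla J\big(\mathcal P(z/\|z\|)\big)\in B^*.$$
The map $\Lambda$ is continuous when $\mathcal P$ is. The triangle inequality gives
$$\|v(s)-v\|\le\big|1-\|v+sw\|\big|+s\|w\|\le2s\|w\|.\tag{2.3}$$

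**Theorem 2.1.** *Let $\mathcal P$ be regular. For $v\in S$, $w\in L'$ and $s\ge0$ with $s\|w\|<1$,*
$$J(\mathcal P(v(s)))-J(\mathcal P(v))=\int_0^s\langle\Lambda(v+xw),w\rangle\,dx.\tag{2.4}$$
*In particular, if $v$ is a local minimum point of $J\circ\mathcal P$ and $\mathcal P(v)\notin L$, then $\nabla J(\mathcal P(v))=0$.*

*Proof.* Let $I=[0,s]$ and $Y=\mathbb R\times L$. Define $f\in C^1(\mathbb R\times Y)$ and continuous curves $y,\zeta$ on $I$ by
$$f(x,(\tau,l))=J(\tau(v+xw)+l),\qquad y(x)=\Big(\frac{t(v(x))}{\|v+xw\|},\,l(v(x))\Big),\qquad\zeta(x)=(x,y(x)).$$
Then
$$f(\zeta(x))=J(\mathcal P(v(x))),\qquad f_y(\zeta(x))=0,\qquad f_x(\zeta(x))=\langle\Lambda(v+xw),w\rangle.$$
We must show that $h(x)=f(\zeta(x))-\int_0^xf_x(\zeta(\sigma))\,d\sigma$ is constant.

Since $f$ is $C^1$, as $(x,y)$ and $(x',y')$ both tend to $\zeta(x_0)$ we have
$$f(x',y')-f(x,y)=f_x(\zeta(x_0))(x'-x)+o(|x'-x|+|y'-y|).\tag{2.5}$$
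We claim that $I$ is a countable union of sets $E$ such that, for each $x_0\in E$ and as $x,x'\to x_0$ within $E$,
$$|f(\zeta(x'))-f(\zeta(x))-f_x(\zeta(x_0))(x'-x)|\le\varphi_E(|y(x')-y(x)|)+o(|x'-x|).\tag{2.6}$$
Here either all $\varphi_E$ are zero, or $n=\dim Y$ is finite and they are $n$-gauges.

The claim suffices. By continuity of $f_x\circ\zeta$, the bound (2.6) also holds for $|h(x')-h(x)|$. Given $\varepsilon>0$, each point of $E$ therefore has a relative neighborhood in $E$ on which (2.1) holds, and countably many of these cover $E$. Lemma 2.2 applies, with the zero curve in place of $y$ if all $\varphi_E$ vanish.

To prove the claim, abbreviate $y=y(x)$ and $y'=y(x')$.

*Case (R1).* Let $E_j^\pm$ be the set of $x$ for which $y(x)$ maximizes $\pm f(x,\cdot)$ on the ball of radius $1/j$ about $y(x)$. These sets cover $I$. For nearby $x,x'\in E_j^+$,
$$f(x',y)-f(x,y)\le f(x',y')-f(x,y)\le f(x',y')-f(x,y').$$
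On $E_j^-$ the inequalities are reversed. Applying (2.5) to the outer terms gives (2.6) with $\varphi_E=0$. (For global maxima this comparison is used by Szulkin–Weth [15].)

*Case (R2).* Here $n=1$. Take $E=I$ and
$$\varphi_E(\delta)=\delta\sup\{|f_y(x,\eta)|:x\in I,\ |\eta-y(x)|\le\delta\}.$$
This is a $1$-gauge because $f_y$ is continuous and vanishes on the compact set $\zeta(I)$. We have $|f(x,y')-f(x,y)|\le\varphi_E(|y'-y|)$, and (2.5) applies to $f(x',y')-f(x,y')$.

*Case (R3).* The curve $y$ is Lipschitz, so (2.5) gives (2.6) with $E=I$ and $\varphi_E=0$.

*Case (R4).* Here $n=\dim L+1$ and $f\in C^{k,\beta}_{\rm loc}$, where $r=k+\beta$ and $k\ge1$. Apply Lemma 2.3, with $k-1$ in place of $k$, to $A=\zeta(I)$. Take $E=\zeta^{-1}(A_j)$ and $\psi=\psi_j$.

For $x,x'\in E$ write $\zeta(x)=\psi(x,a)$ and $\zeta(x')=\psi(x',a')$. Then $|a'-a|\le|y'-y|$. Since $f_y$ vanishes on $A$, Lemma 2.3 and (2.2) yield
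$$|f(\psi(x,a'))-f(\psi(x,a))|\le C|y'-y|^r.$$
As $x,x'\to x_0$ in $E$, the points $\psi(x,a')$ and $\psi(x',a')$ tend to $\zeta(x_0)$, and their distance is $O(|x'-x|)$. By (2.5),
$$f(\psi(x',a'))-f(\psi(x,a'))=f_x(\zeta(x_0))(x'-x)+o(|x'-x|).$$
Together these give (2.6) with $\varphi_E(\delta)=C\delta^r$. If $r\ge n$, this is an $n$-gauge, since $r>1$. If instead $\mathcal P$ is locally $\gamma$-Hölder with $\gamma r>1$, then $|y'-y|^r=o(|x'-x|)$ and we may take $\varphi_E=0$.

This proves (2.4). At a local minimum point $v$, it gives $t(v)\langle\nabla J(\mathcal P(v)),w\rangle=0$ for all $w\in L'$. The gradient also vanishes on $L$, which proves the last assertion. ∎

### 2.1 The Min-Orthogonal Algorithm

We state the algorithm of [18] with a larger class of directions. Fix the following data:

- a number $\lambda\in(0,1)$;
- a norm $|\cdot|_*$ on $B^*$ with $|\xi|_*\le C\|\xi\|$;
- a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$;
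- a continuous function $\kappa:S\to[0,\infty)$ which is positive wherever $\nabla J(\mathcal P(v))\neq0$.

**Definition 2.3.** Let $u=\mathcal P(v)\notin L$ and $\nabla J(u)\ne0$. A pair $(w,\rho)\in L'\times(0,\infty)$ is *admissible at $v$* if
$$\|w\|\ge\kappa(v),\qquad\omega(|\nabla J(u)|_*)\,\|w\|\le\rho\le-\operatorname{sign}(t(v))\langle\nabla J(u),w\rangle.\tag{2.7}$$

**Step 1.** Choose $v_1\in S$ and set $k=1$.

**Step 2.** Put $u_k=\mathcal P(v_k)$ and $t_k=t(v_k)$. Stop if $\nabla J(u_k)=0$.

**Step 3.** Choose any pair $(w_k,\rho_k)$ admissible at $v_k$.

**Step 4.** Let $s_k$ be the largest number $s=\lambda2^{-m}$, $m\in\mathbb N$, such that $2^m>\|w_k\|$ and
$$J(\mathcal P(v_k(s)))-J(u_k)<-\tfrac14|t_k|\,s\,\rho_k.\tag{2.8}$$

**Step 5.** Put $v_{k+1}=v_k(s_k)$, increase $k$ by one and return to Step 2.

Nothing below changes if equality is allowed in (2.8).

**Remark 2.1.** The three cases considered in [18] are admissible, with $|\cdot|_*$ the dual norm.

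(1) In Cases 1 and 2, $w=-\operatorname{sign}(t(v))G$ and $\rho=\theta\|\nabla J(u)\|$, where $G$ is a PPG. This means that $G\in L'$, $\|G\|\le M$ and $\langle\nabla J(u),G\rangle\ge\theta\|\nabla J(u)\|$, for fixed $M\geq 1$ and $\theta\in(0,1]$. Take $\omega(\nu)=\theta\nu/M$ and $\kappa=\theta$.

(2) In Case 3, $B=W_0^{1,p}(\Omega)$ with $\Omega$ bounded, and $d\in L'$ solves $-\Delta d=\nabla J(u)$. One takes $w=-\operatorname{sign}(t(v))d$ and $\rho=\|\nabla d\|_2^2$. With $p'=p/(p-1)$ we have $\|\nabla J(u)\|\le\|\nabla d\|_{p'}$. For $p\le2$, it is assumed in [18, (3.18)] that all iterates satisfy the ratio condition
$$\|\nabla d\|_2^2\ge\theta\|\nabla d\|_p\|\nabla d\|_{p'}.\tag{2.9}$$
Then take $\omega(\nu)=\theta\nu$ and $\kappa=\|d\|$. For $p>2$, it is assumed that $\|d\|\le M$. Then Hölder's inequality allows $\omega(\nu)=c\nu^2$ and $\kappa=c\|\nabla J(u)\|$ with a small $c>0$.

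## 3 Unified Convergence Results

**Definition 3.1.** Condition $(\mathrm{PS})_*$ holds if every sequence $\{z_j\}\subset\mathcal P(S)$ with $J(z_j)$ bounded and $|\nabla J(z_j)|_*\to0$ has a subsequence converging in $B$.

For the dual norm this follows from the usual PS condition. Write $K_c=\{u:\nabla J(u)=0,\ J(u)=c\}$. We first bound the steps from below, uniformly over all admissible directions.

**Lemma 3.1.** *Let $\mathcal P$ be regular, $\mathcal P(\bar v)\notin L$ and $\nabla J(\mathcal P(\bar v))\ne0$. There are $\sigma_0>0$ and a neighborhood $V$ of $\bar v$ in $S$ with the following property. For every $v\in V$ and every pair $(w,\rho)$ admissible at $v$, the stepsize $s$ of Step 4 exists and $s\|w\|\ge\sigma_0$.*

*Proof.* Choose $V$ and $\delta>0$ so that $|t(v)|$, $|\nabla J(\mathcal P(v))|_*$ and $\kappa(v)$ are at least $\delta$ on $V$. By continuity of $\Lambda$ at $\bar v$, we can shrink $V$ and find $R\in(0,\lambda)$ such that
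$$\|\Lambda(z)-\Lambda(v)\|\le\tfrac12\delta\omega(\delta)\quad\text{for }v\in V,\ z\in L',\ \|z-v\|\le R.$$
If $0<s\|w\|\le R$, then (2.4) and (2.7) give
$$J(\mathcal P(v(s)))-J(\mathcal P(v))\le-s|t(v)|\rho+\tfrac12s\delta\omega(\delta)\|w\|\le-\tfrac12s|t(v)|\rho.$$
If also $s=\lambda2^{-m}$, then $2^m>\|w\|$ because $R<\lambda$. Hence every trial step with $s\|w\|\le R$ is acceptable. The largest acceptable step is therefore either the first trial step, or satisfies $2s\|w\|>R$. Take $\sigma_0=\frac12\min\{\lambda\delta,R\}$. ∎

In particular, (H) holds for a regular selection and arbitrary PPGs whenever the iterates stay away from $L$.

**Theorem 3.1.** *Let $J\in C^1(B,\mathbb R)$ satisfy $(\mathrm{PS})_*$. Assume that*

1. *$\mathcal P$ is a regular $L$-$\perp$ selection, for instance a continuous peak selection;*
2. *$\operatorname{dist}(u_k,L)\ge\alpha>0$ for all iterates;*
3. *$\inf_kJ(u_k)>-\infty$.*

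*Then Step 4 always succeeds. If the algorithm generates an infinite sequence, then $J(u_k)$ decreases to a number $c$, and the following hold.*

*(a) The sequences $\{v_k\}$ and $\{u_k\}$ are relatively compact, and $\|\nabla J(u_k)\|\to0$ in the dual norm. The set $\Gamma$ of cluster points of $\{u_k\}$ is a nonempty compact subset of $K_c\setminus L$, and $\operatorname{dist}(u_k,\Gamma)\to0$.*

*(b) If $\|w_k\|\le C\|\nabla J(u_k)\|$ for all $k$, then $\Gamma$ is connected. In that case $\{u_k\}$ converges if $K_c$ is totally disconnected or if $\Gamma$ contains an isolated critical point.*

*(c) Suppose that $\rho_k\ge\theta'\|\nabla J(u_k)\|\,\|w_k\|$ with $\theta'>0$, as is true for PPGs. If $|J(u)-c|^\vartheta\le C\|\nabla J(u)\|$ near some $\bar u\in\Gamma$, with $0<\vartheta<1$, then $u_k\to\bar u$.*

*For an infinite sequence, (a)–(c) remain true if hypothesis 1 is replaced by continuity of $\mathcal P$ together with (H).*

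*Proof.* Step 4 succeeds by Lemma 3.1. Put
$$e_k=J(u_k)-c>0,\qquad\nu_k=|\nabla J(u_k)|_*,\qquad\sigma_k=s_k\|w_k\|.$$
By (2.8), (2.7) and (2.3),
$$e_k-e_{k+1}\ge\frac\alpha4s_k\rho_k\ge\frac\alpha4\omega(\nu_k)\sigma_k,\qquad\|v_{k+1}-v_k\|\le2\sigma_k.\tag{3.1}$$

(a) We begin as in [18] by showing that $\liminf\nu_k=0$. Otherwise (3.1) gives $\sum\sigma_k<\infty$, so $v_k$ converges to some $\bar v\in S$. By continuity, $\mathcal P(\bar v)\notin L$ and $\nabla J(\mathcal P(\bar v))\ne0$. Lemma 3.1 now gives $\liminf\sigma_k>0$, a contradiction. Under (H) the same contradiction follows from $\sigma_k\ge s_k\kappa(v_k)$. The rest of the proof uses only the continuity of $\mathcal P$ from hypothesis 1.

From an arbitrary subsequence select indices $k_1<k_2<\cdots$ with $e_{k_i}\le\omega(1/i)/i$. Let $m_i$ be the first index $m\ge k_i$ with $\nu_m<1/i$. Summing (3.1) over $k_i\le k<m_i$ gives
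$$\|v_{m_i}-v_{k_i}\|\le\frac{8e_{k_i}}{\alpha\,\omega(1/i)}\le\frac8{\alpha i}.\tag{3.2}$$
By $(\mathrm{PS})_*$ we may assume that $u_{m_i}\to\bar u$. Then $\bar u\in K_c\setminus L$.

We have $t_{m_i}v_{m_i}\to\Pi\bar u$ and $|t_{m_i}|\ge\alpha$. After fixing the sign of $t_{m_i}$ along a further subsequence, we get $v_{m_i}\to\bar v$ with $\mathcal P(\bar v)=\bar u$. By (3.2), $v_{k_i}\to\bar v$, and hence $u_{k_i}\to\bar u$.

So every subsequence of $\{(v_k,u_k)\}$ has a further subsequence converging to a point of $S\times(K_c\setminus L)$. This proves (a).

(b) By (a), $\sigma_k\le\lambda\|w_k\|\to0$. Thus $\{v_k\}$ is relatively compact and its increments tend to zero, so its cluster set is connected. The set $\Gamma$ is the image of that set under $\mathcal P$.

(c) We use the standard Łojasiewicz argument, as in [1]. By (a), $\bar u=\mathcal P(\bar v)$ for a cluster point $\bar v$ of $\{v_k\}$. Choose $R>0$ so that the assumed inequality holds at $\mathcal P(v)$ whenever $\|v-\bar v\|\le R$. For $v_k$ in this ball, concavity and (3.1) give
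$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge c_1\|v_{k+1}-v_k\|$$
with a constant $c_1>0$. Take $k_0$ with $\|v_{k_0}-\bar v\|+e_{k_0}^{1-\vartheta}/c_1<R$. By induction all later $v_k$ lie in the ball, and $\sum\|v_{k+1}-v_k\|<\infty$. Therefore $v_k\to\bar v$ and $u_k\to\bar u$. ∎

Next we show that the exponents in (R4) cannot be improved. The obstruction is Whitney's phenomenon [16] of a function that is not constant on an arc of critical points. Its connection with fractal arcs is developed by Norton [13]. We use two published results.

- **Assouad's embedding** [2, Proposition 4.4]. If $1<r<n$, there are $\eta:[0,1]\to\mathbb R^n$ and $C\ge1$ with
$$C^{-1}|\tau-\tau'|^{1/r}\le|\eta(\tau)-\eta(\tau')|\le C|\tau-\tau'|^{1/r}.$$
- **Whitney's extension theorem** [14, Chapter VI, Theorem 4], for a jet whose terms of positive order are zero. If $r>1$, $Z\subset\mathbb R^n$ is compact and $|W(y)-W(y')|\le C|y-y'|^r$ on $Z$, then $W$ has an extension in $\mathcal C^r(\mathbb R^n)$ with $\nabla W=0$ on $Z$.

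**Theorem 3.2.** *Let $\ell\ge1$, $1<r<\ell+1$, $0<\lambda<1$ and $0<\theta\le1$. Let $B=\mathbb R^2\times\mathbb R^\ell$ be Euclidean, with $L'=\mathbb R^2\times\{0\}$ and $L=\{0\}\times\mathbb R^\ell$. There are*

- *a functional $J\in\mathcal C^r(B)$ satisfying the PS condition,*
- *a $(1/r)$-Hölder $L$-$\perp$ selection $\mathcal P$ with $\operatorname{dist}(\mathcal P(v),L)\ge1$ and $J(\mathcal P(v))\ge0$ on $S$,*
- *a starting point $v_1\in S$,*

*with the following property. The algorithm with $w_k=-\nabla J(u_k)/\|\nabla J(u_k)\|$ and $\rho_k=\theta\|\nabla J(u_k)\|$ generates an infinite sequence such that $v_k\to\bar v$ and $\nabla J(\mathcal P(\bar v))\ne0$. Moreover, $\bar v$ minimizes $J\circ\mathcal P$ on $S$.*

*Proof.* Take Assouad's arc $\eta=(\eta_0,\eta_1):[0,1]\to\mathbb R\times\mathbb R^\ell$, translated so that $\eta_0\ge1$. Whitney's theorem gives $W\in\mathcal C^r(\mathbb R^{\ell+1})$ with
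$$W(\eta(\tau))=\tau,\qquad\nabla W(\eta(\tau))=0.$$
Let $\chi\in C_c^\infty((0,\infty)\times\mathbb R^\ell)$ equal $1$ near the arc. Let $Q\in C^\infty(B)$ vanish for $\|u\|\le1+\max|\eta|$ and equal $\|u\|^2$ for large $\|u\|$.

Put $e(x)=(\cos x,\sin x)$, and identify $L'$ with $\mathbb R^2$. For $u=(te(x),l)$ with $t\ge0$, define
$$J(u)=\chi(t,l)\big(W(t,l)+\tfrac18\sin x\big)+Q(u).$$
The first term vanishes near $t=0$, so $J\in\mathcal C^r(B)$. The functional is coercive and hence satisfies the PS condition. Define
$$\mathcal P(e(x))=(\eta_0(\tau)e(x),\eta_1(\tau)),\qquad\tau=\max\{0,-\sin x\}.$$
This map is $(1/r)$-Hölder, its distance from $L$ is at least $1$, and
$$\nabla J(\mathcal P(e(x)))=\frac{\cos x}{8\eta_0(\tau)}\,(e'(x),0),\qquad J(\mathcal P(e(x)))=\tfrac18\max\{\sin x,-7\sin x\}.\tag{3.3}$$
The gradient is orthogonal to $[L,e(x)]$, so $\mathcal P$ is an $L$-$\perp$ selection. At $v=e(x)$ with $0<x<\pi/2$ we have
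$$w=-e'(x),\qquad v(s)=e(x-\arctan s),\qquad|t(v)|\rho=\tfrac\theta8\cos x.$$

Put $b_k=\lambda4^{-k}$ and $x_k=\sum_{j\ge k}\arctan b_j$, so that $0<x_k\le\frac43b_k<\frac13$. Start from $v_1=e(x_1)$. We show by induction that $v_k=e(x_k)$.

A trial step $s>b_k$ satisfies $2b_k\le s<1$. Since $b_k\le\frac14$, we have $\arctan s\ge2b_k-\frac83b_k^3\ge\frac{11}6b_k$. Thus $x'=x_k-\arctan s$ lies in $(-\pi/4,-b_k/2]$, and
$$-7\sin x'\ge\frac7\pi b_k>\frac43b_k\ge\sin x_k.$$
By (3.3) this step increases $J\circ\mathcal P$, so it is rejected.

The trial step $s=b_k$ leads to $x_{k+1}$, and
$$\sin x_k-\sin x_{k+1}\ge\cos x_k\,\arctan b_k>\tfrac14b_k\cos x_k.$$
So (2.8) holds, $s_k=b_k$ and $v_{k+1}=e(x_{k+1})$.

It follows that $v_k\to\bar v=e(0)$. By (3.3), $J(\mathcal P(\bar v))=0$ and $\nabla J(\mathcal P(\bar v))\ne0$. ∎

**Corollary 3.1.** *Fix an integer $\ell\ge0$ and numbers $r\ge1$ and $0\le\gamma\le1$, where "$0$-Hölder" means continuous. Consider all problems in which*

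- *$\dim L=\ell$;*
- *$J\in C^1(B,\mathbb R)$ satisfies the PS condition and is $\mathcal C^r$ on finite-dimensional subspaces;*
- *$\mathcal P$ is a locally $\gamma$-Hölder $L$-$\perp$ selection.*

*The following are equivalent.*

*(i) In every such problem, each infinite sequence $\{u_k\}$ generated with PPGs and satisfying hypotheses 2 and 3 of Theorem 3.1 has a critical cluster point.*

*(ii) Each such sequence satisfies conclusion (a) of Theorem 3.1.*

*(iii) $r\ge\ell+1$, or $\gamma r>1$, or $\gamma=1$.*

*Proof.* Under (iii), one of (R2)–(R4) holds, so Theorem 3.1 gives (ii). Clearly (ii) implies (i).

If (iii) fails, then $\ell\ge1$, $r<\ell+1$, $\gamma r\le1$ and $\gamma<1$. For $r>1$, Theorem 3.2 contradicts (i). For $r=1$, apply that theorem with an exponent $r'\in(1,2)$ such that $\gamma r'\le1$. ∎

**Remark 3.1.**

(1) The Lipschitz case (R3) of the stepsize bound is due to Yao–Zhou [18, Lemmas 3.4 and 3.7]. The Hölder alternative in (R4), for $r\le2$, corresponds to [9, Remark 3.3]. Case (R1) shows that, for the peak selections considered in [9], the derivative formula needs only continuity.

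(2) In Theorem 3.2, a minimum point of $J\circ\mathcal P$ does not give a critical point of $J$. Hence Lemma 2.4, Theorem 2.1 and Lemma 3.3 of [18], which are stated for $C^1$ functionals and continuous $L$-$\perp$ selections, need an additional hypothesis. Theorem 2.1 and Lemma 3.1 above replace them for regular selections. The example does not contradict [18, Theorem 3.1], because it violates (H).

## 4 An Application to the $p$-Laplacian Equation

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain and $1<p<\infty$. Consider
$$\Delta_pu+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{4.1}$$
Take $B=W_0^{1,p}(\Omega)$ with $\|u\|=\|\nabla u\|_p$, and
$$J(u)=\frac1p\|u\|^p-\int_\Omega F(x,u)\,dx,\qquad F(x,s)=\int_0^sf(x,\sigma)\,d\sigma.$$
Let $p^*$ be the Sobolev exponent, with $p^*=\infty$ for $p\ge N$. We use the following conditions.

- **(f1)** $f\in C(\bar\Omega\times\mathbb R)$ and $|f(x,s)|\le C(1+|s|^{q-1})$ for some $q\in(p,p^*)$.
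- **(f2)** $\mu F(x,s)\le sf(x,s)+C$ for some $\mu>p$.
- **(f3)** The quotient $f(x,s)/(|s|^{p-2}s)$ is strictly increasing in $|s|$ on each half-line. It tends to $0$ uniformly in $x$ as $s\to0$, and to $+\infty$ as $|s|\to\infty$.

All three hold for $f=|s|^{q-2}s$ with $p<q<p^*$. Under (f1), $J$ is $C^1$ and its critical points are the weak solutions of (4.1).

**Lemma 4.1.** *Assume (f1) and (f2). For every $L$-$\perp$ selection, $J\circ\mathcal P$ is bounded below, and $(\mathrm{PS})_*$ holds for every norm $|\cdot|_*$ on $B^*$ with $|\xi|_*\le C\|\xi\|$.*

*Proof.* Each $z\in\mathcal P(S)$ satisfies $\langle\nabla J(z),z\rangle=0$. So (f2) gives
$$J(z)\ge\Big(\frac1p-\frac1\mu\Big)\|z\|^p-C.$$
This proves the lower bound.

Let $\{z_j\}$ be as in Definition 3.1. It is bounded, so we may assume that $z_j\to z$ weakly in $B$ and strongly in $L^q$. The sequence $\nabla J(z_j)$ is bounded in the reflexive space $B^*$. The norm $|\cdot|_*$ is weakly lower semicontinuous, so every weak subsequential limit of this sequence is zero. Therefore
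$$\langle\nabla J(z_j),z_j-z\rangle=-\langle\nabla J(z_j),z\rangle\to0.$$
By (f1), $\int f(x,z_j)(z_j-z)\,dx\to0$. Hence
$$\int_\Omega|\nabla z_j|^{p-2}\nabla z_j\cdot\nabla(z_j-z)\,dx\to0.$$
By convexity this integral is at least $(\|z_j\|^p-\|z\|^p)/p$. Thus $\limsup\|z_j\|\le\|z\|$, and uniform convexity of $B$ gives $z_j\to z$. ∎

Let $X$ be any Hilbert space embedded continuously and densely in $B$. Define $d(u)\in X$ by the linear problem
$$(d(u),\phi)_X=\langle\nabla J(u),\phi\rangle\quad\text{for all }\phi\in X,$$
and use in Step 3
$$w_k=-\operatorname{sign}(t_k)\,\Pi d(u_k),\qquad\rho_k=\|d(u_k)\|_X^2.\tag{4.2}$$

**Theorem 4.1.** *Assume (f1) and (f2), and run the algorithm with (4.2).*

*(a) Let $\mathcal P$ be regular and $\inf_k\operatorname{dist}(u_k,L)>0$. Either the algorithm stops at a weak solution outside $L$, or it generates an infinite sequence with the following properties. The sequence $\{u_k\}$ is relatively compact in $W_0^{1,p}(\Omega)$, and $\nabla J(u_k)\to0$ in $W^{-1,p'}(\Omega)$. Its cluster points form a compact connected set of weak solutions of (4.1) which lie outside $L$ and have the same energy.*

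*(b) If $L=\{0\}$ and (f3) holds, there is a unique $L$-$\perp$ selection with $t>0$. It satisfies the hypotheses of (a) for every starting point $v_1\in S$.*

*Proof.* (a) Put $|\xi|_*=\|\xi|_X\|_{X^*}$. This is a norm because $X$ is dense, and it is dominated by the dual norm. For $u=\mathcal P(v)$ let $\nu=|\nabla J(u)|_*=\|d(u)\|_X$. Since $\nabla J(u)$ vanishes on $L$,
$$\langle\nabla J(u),\Pi d(u)\rangle=\nu^2,\qquad\|\Pi d(u)\|\le C_0\nu\le C\|\nabla J(u)\|.$$
So (4.2) is admissible, with $\omega(\nu)=\nu/C_0$ and $\kappa(v)=\|\Pi d(\mathcal P(v))\|$. Now apply Lemma 4.1 and Theorem 3.1(a), (b).

(b) For $v\in S$ and $t>0$, the equation $\langle\nabla J(tv),v\rangle=0$ reads
$$\Theta(t,v):=t^{1-p}\int_\Omega f(x,tv)\,v\,dx=1.$$
The function $\Theta$ is continuous. By (f3) and monotone convergence, it increases strictly to $+\infty$ in $t$. By (f1), (f3) and the Sobolev inequality, for each $\varepsilon>0$ we have
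$$\Theta(t,v)\le\varepsilon+C_\varepsilon t^{q-p}\quad\text{uniformly in }v\in S.$$
Hence there is a unique root $t(v)$, and $\inf_St>0$.

For small $\delta>0$, the inequalities $\Theta(t(v)-\delta,v')<1<\Theta(t(v)+\delta,v')$ hold for all $v'$ near $v$. So $t$ is continuous, and $\mathcal P(v)=t(v)v$ is regular by (R2). ∎

**Remark 4.1.** For $1<p\le2$, take $X=H_0^1(\Omega)$. As in [18], let $L\subset W_0^{1,p'}(\Omega)$ be finite-dimensional, and let $L'$ be its annihilator for the pairing $\int\nabla u\cdot\nabla\phi\,dx$. Then $\Pi d(u_k)=d(u_k)$, and (4.2) gives exactly the direction and stepsize rule of [18, Case 3]. Theorem 4.1 therefore applies to that scheme without the ratio condition (2.9).

For $p>2$, one may take $X=H_0^m(\Omega)$ with an integer $m\ge1+N/2$. Each direction still costs one linear solve, and no bound on the directions has to be assumed. This direction differs from the one in [18]. For the original direction with $p>2$, we still need the bound in Remark 2.1(2).
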